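# The smallest maximum spectral relative error of local Galerkin schemes for Sturm–Liouville operators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let a regular Sturm–Liouville operator with Dirichlet conditions be discretized by a conforming Galerkin scheme in which at most $\eta+1$ basis functions overlap, as for splines of degree $\eta$. We ask how small the maximum spectral relative error $\mathcal E$ can be in the limit of fine meshes. For schemes generated by the stable translates of one shape function on a mapped grid, we prove that the infimum over all shape functions and all grid maps is $(32+o(1))\,e^{-\pi\sqrt{2\eta}}$ as $\eta\to\infty$. Arbitrary meshes and arbitrary local bases can improve on this by at most a power of $\eta$. For the Euler–Cauchy operator we also find, to leading order, the least overlap that gives all $n$ discrete eigenvalues a relative error at most $n^{-s}$.

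## 1 Introduction

Let $\mathcal Lu=w^{-1}(-(pu')'+qu)$ act on a bounded interval with Dirichlet conditions. We assume that $p,w>0$ are $C^2$ and that $q\ge0$ is continuous, up to the endpoints. A Galerkin scheme is a sequence of $n$-dimensional spaces $V_n\subset H^1_0$, with exact integration. Its eigenvalues $\lambda_k^{(n)}$ are compared with the eigenvalues $\lambda_k$ of $\mathcal L$, both in increasing order, through the *maximum spectral relative error*

$$
\mathcal E:=\limsup_{n\to\infty}\mathcal E_n,\qquad \mathcal E_n:=\max_{1\le k\le n}\left|\frac{\lambda_k^{(n)}}{\lambda_k}-1\right|. \tag{1.1}
$$

Bianchi [1] studied $\mathcal E$ by means of the spectral symbol. He proposed to make it small by combining the grid of the Liouville transformation with a growing order $\eta$. For isogeometric analysis (IgA) of degree $\eta=1,5,10$, with the outliers discarded, he reports the errors $0.4433$, $0.0513$, $0.0268$. His conclusions call for schemes of mesh-dependent order that balance this error against the cost.

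This leads to an extremal problem. *If the sparsity is that of splines of degree $\eta$, while the grid and the shape functions are free, what is the smallest possible value of $\mathcal E$?*

Let $\mathcal E_{\rm map}(\eta)$ be the infimum over the schemes obtained from one shape function and one grid map. Let $\mathcal E_{\rm loc}(\eta)$ be the infimum over all schemes in which at most $\eta+1$ basis functions overlap. Both classes are defined in Section 2. We prove that, as $\eta\to\infty$,

$$
\mathcal E_{\rm map}(\eta)=\bigl(32+O(\eta^{-1/4})\bigr)\,e^{-\pi\sqrt{2\eta}},\qquad 
\mathcal E_{\rm loc}(\eta)=e^{-\pi\sqrt{2\eta}+O(\log\eta)}. \tag{1.2}
$$

In comparison, IgA on the Liouville grid has an error at least of order $1/\eta$. For the Euler–Cauchy operator of [1] and fixed $s>0$, we also prove that the least $\eta$ for which $\mathcal E_n\le n^{-s}$ is possible satisfies, as $n\to\infty$,

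$$
\eta\sim\frac{s^2}{2\pi^2}\log^2n\quad(s\le1),\qquad \eta\sim\frac{2s-1}{2\pi^2}\log^2n\quad(s\ge1). \tag{1.3}
$$

The published work on the whole discrete spectrum that we know of concerns prescribed families of spaces. See [2, 3] for finite elements, [4] for the spline symbol, [5, 6] for outlier-free spline spaces, and [7] for the effect of the grid map.

The closest analogue of (1.2) is the best rational approximation of degree $m$ to $|x|$ on $[-1,1]$. Newman [8] found that the error is root-exponential, Vyacheslavov [9] found its order, and Stahl [10] proved that it is asymptotic to $8e^{-\pi\sqrt m}$. A Galerkin symbol is rational in $\cos\theta$, but it must come from a compactly supported function, and (1.1) sees it only after rearrangement. We do not use these theorems.

We do borrow several classical ideas: Bode's gain–phase relation [11], the weighted extremal functions of Bernstein and Akhiezer [12], and nodes clustered like $e^{c\sqrt j}$, as in Ganelius [13]. For arbitrary meshes we use ranks of off-diagonal blocks of projectors. Kressner and Šušnjara [14] bound such numerical ranks from above for banded matrices. For a fermionic chain of length $n$, Franco-Rubio and Cirac [15] prove that the rank needed grows faster than $\log n$, and give heuristic evidence for growth like $\log^2n$.

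The material is arranged in this way.

- Section 2 introduces the two classes of schemes and computes the symbol.
- Section 3 proves the first relation in (1.2), which is Theorem 3.1.
- Section 4 treats arbitrary meshes. The second relation in (1.2) is Theorem 4.1, and (1.3) follows from Theorem 4.2.
- Appendix A contains two auxiliary lemmas.

### 1.1 Notation

The Liouville transformation and a rescaling turn $\mathcal L$ into

$$
-\frac{d^2}{dx^2}+Q\quad\text{on }(0,\pi),\qquad Q\in C([0,\pi]),\quad\lambda_1>0 .
$$

This transformation is a $C^1$ change of variable followed by multiplication by a positive $C^1$ function. It preserves relative errors and both classes of schemes, so we always work with this normal form.

We write $\mu_k(V)$ for the Galerkin eigenvalues of $-d^2/dx^2$ in a space $V$. By the min–max principle, $\mu_k(V)\ge k^2$ and

$$
|\lambda_k-k^2|\le\|Q\|_\infty,\qquad|\lambda_k^{(n)}-\mu_k(V_n)|\le\|Q\|_\infty. \tag{1.4}
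$$

We put $h=\pi/(n+1)$, $\hat\phi(\xi)=\int\phi(x)e^{-ix\xi}dx$ and $\operatorname{sinc}x=(\sin x)/x$. The Lebesgue measure of a set $Z$ is $|Z|$. The letter $c$ denotes positive constants that may change from line to line. They are absolute, except in Theorem 4.2 and its proof. For $\theta\in[0,\pi)$ we use the variables

$$
t=\pi-\theta,\qquad v=\log\frac{\pi+\theta}{\pi-\theta},\qquad dv=\frac{2\pi\,d\theta}{\pi^2-\theta^2}.
$$

## 2 Local schemes and spectral symbol

**Definition 2.1 (Local space).** A space $V\subset H_0^1(0,\pi)$ is *$\eta$-local* if it has a basis whose elements vanish outside open intervals $I_1,I_2,\dots$, respectively, and no point belongs to more than $\eta+1$ of these intervals. We let $\mathcal E_{\rm loc}(\eta)$ be the infimum of $\mathcal E$ over all schemes made of $\eta$-local spaces.

Continuous splines of degree $\eta$ are $\eta$-local for any choice of knots and smoothness.

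**Definition 2.2 (Mapped scheme).** A *generator of order $\eta\ge1$* is a real function $\phi\in H^1(\mathbb R)$, supported in $[-\frac{\eta+1}2,\frac{\eta+1}2]$, whose translates are stable:

$$
M(\theta):=\sum_{\nu\in\mathbb Z}|\hat\phi(\theta_\nu)|^2>0\quad\text{for all real }\theta,\qquad\theta_\nu:=\theta+2\pi\nu .
$$

Fix a generator, an increasing $C^1$-diffeomorphism $\tau$ of $[0,\pi]$ and a positive function $\chi\in C^1([0,\pi])$. A *mapped scheme* is a sequence of $n$-dimensional $\eta$-local spaces $V_n$ containing the functions $\varphi_i$ defined by

$$
\varphi_i(\tau(x))=\chi(x)\,\phi(x/h-i),\qquad i\in\mathbb Z,\quad\tfrac{\eta+1}2\le i\le n+1-\tfrac{\eta+1}2 .
$$

The remaining basis functions, at most $\eta$ in number, are free. We let $\mathcal E_{\rm map}(\eta)$ be the infimum of $\mathcal E$ over all such schemes.

Given a generator, set

$$
W(\xi):=\frac{|\hat\phi(\xi)|^2}{M(\xi)},\qquad f(\theta):=\sum_\nu\theta_\nu^2\,W(\theta_\nu).
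$$

The functions $M$ and $fM$ have the Fourier coefficients $\int\phi\,\phi(\cdot-j)$ and $\int\phi'\phi'(\cdot-j)$. Hence they are cosine polynomials of degree at most $\eta$. Since $\sum_\nu W(\theta_\nu)=1$, for $\theta\in[0,\pi]$ we have

$$
f(\theta)-\theta^2=\sum_{\nu\ne0}(\theta_\nu^2-\theta^2)\,W(\theta_\nu),\qquad \theta_\nu^2-\theta^2\ge\theta_{-1}^2-\theta^2=4\pi t\quad(\nu\neq0). \tag{2.1}
$$

**Lemma 2.1.** *For a mapped scheme, the numbers $h^2\lambda_k^{(n)}$ are asymptotically distributed like the symbol $\omega(x,\theta)=f(\theta)/\tau'(x)^2$ on $[0,\pi]^2$.*

*Proof.* By interlacing we may discard the free basis functions. The mass matrix divided by $h$ and the stiffness matrix multiplied by $h$ are then banded. Up to a uniform $o(1)$, their entries are

$$
(\chi^2\tau')(ih)\int\phi(\cdot-i)\phi(\cdot-j),\qquad(\chi^2/\tau')(ih)\int\phi'(\cdot-i)\phi'(\cdot-j).
$$

They are therefore generalized locally Toeplitz sequences with symbols $\chi^2\tau'M$ and $\chi^2fM/\tau'$. For two such Hermitian sequences, the first being positive definite with a nonvanishing symbol, the generalized eigenvalues are distributed like the quotient of the second symbol by the first [16]. ∎

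The next lemma treats the boundary by odd reflection, as is done for splines in [5, 6].

**Lemma 2.2.** *Every even generator has a mapped scheme, with $\tau(x)=x$ and $\chi=1$, such that the $\mu_k(V_n)$ are the numbers $h^{-2}f(kh)$, $1\le k\le n$, rearranged. If $f(\theta)\le(1+\varepsilon)\theta^2$ on $[0,\pi]$ and $f(\theta)\sim\theta^2$ as $\theta\to0$, this scheme has $\mathcal E\le\varepsilon$.*

*Proof.* Put $N=n+1$ and let $V_n$ be spanned by

$$
\varphi_i(x)=\sum_{\nu}\bigl[\phi(x/h-i-2N\nu)-\phi(x/h+i-2N\nu)\bigr],\qquad1\le i\le n .
$$

These functions are odd and $2\pi$-periodic, so they vanish at $0$ and $\pi$. For $x\in(0,\pi)$, the point of $\pm i+2N\mathbb Z$ nearest to $x/h$ is $i$. Thus $\varphi_i(x)=0$ unless $|x/h-i|<(\eta+1)/2$, and $V_n$ is $\eta$-local.

We have $\int_0^\pi\varphi_i\sin kx\,dx=h\hat\phi(kh)\sin(ikh)$ for all $k\ge1$. Therefore

$$
\varphi_i=\frac2N\sum_{k=1}^n\sin(ikh)\,w_k,\qquad w_k(x):=\sum_\nu\hat\phi(kh+2\pi\nu)\sin\bigl((k+2N\nu)x\bigr).
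$$

The $w_k$ are nonzero and involve disjoint sets of frequencies. They form a basis of $V_n$ that is orthogonal in $L^2$ and in $H_0^1$, with Rayleigh quotients $h^{-2}f(kh)$. This proves the first claim.

Under the further assumptions, $\mu_k(V_n)\le(1+\varepsilon)k^2$. By (1.4), $\lambda_k^{(n)}/\lambda_k\le1+\varepsilon+O(k^{-2})$ uniformly in $n$. Moreover, (2.1) and $f(\theta)\sim\theta^2$ show that $w_k/\hat\phi(kh)\to\sin kx$ in $H^1$ for fixed $k$. By density and the min–max principle, $\lambda_k^{(n)}\to\lambda_k$ for fixed $k$. The two facts together give $\mathcal E\le\varepsilon$. ∎

**Remark 1.** For the B-spline of degree $\eta\ge2$ and $t=\pi/\eta$, we have $W(\theta_{-1})/W(\theta)=(\frac{\eta-1}{\eta+1})^{2\eta+2}\ge c$. By (2.1), $f(\theta)-\theta^2\ge c/\eta$. Since this $f$ is increasing [4], Lemma 2.1 gives $\mathcal E\ge c/\eta$ on the Liouville grid, whatever is done at the boundary.

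## 3 Exact asymptotics for mapped schemes

**Theorem 3.1.** *For all sufficiently large $\eta$,*

$$
32-c\,\frac{\log^2\eta}{\sqrt\eta}\ \le\ e^{\pi\sqrt{2\eta}}\,\mathcal E_{\rm map}(\eta)\ \le\ 32+c\,\eta^{-1/4}.
$$

*The upper bound is achieved by an even generator on the Liouville grid.*

### 3.1 The lower bound

The error $\mathcal E$ controls only the monotone rearrangement of $\omega$. We first turn this into a pointwise bound on $f$ outside a small set.

**Lemma 3.1.** *Let $\eta$ be large, and let a mapped scheme satisfy $\mathcal E<\varepsilon_0\le\eta^{-2}$. Then $f\le2\pi^2$. Moreover, there is $\varepsilon\in[\varepsilon_0,(1+c/\eta)\varepsilon_0]$ such that*

$$
Z:=\{\theta\in[0,\pi]:f(\theta)>(1+\varepsilon)\theta^2\}\quad\text{satisfies}\quad|Z|\le c\,\eta^2\varepsilon .
$$

*Proof.* Define $\delta$ by $(1-\delta)^{-2}=1+\varepsilon_0$, and let $F(y)=|\{\theta\in[0,\pi]:f(\theta)\le y^2\}|$. By (2.1), $F(y)\le\min(y,\pi)$.

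Let $0<y\le\pi/(1-\delta)$. By (1.4), at least $(1-\delta)yn/\pi-o(n)$ of the numbers $h^2\lambda_k^{(n)}$ lie in the compact set $[0,y^2]$. Lemma 2.1 then gives

$$
\frac1\pi\int_0^\pi F(y\tau'(x))\,dx\ge(1-\delta)y. \tag{3.1}
$$

Taking $y=\pi/(1-\delta)$, we find $\pi^2\le\max f\le(1+\varepsilon_0)\pi^2\tau'(x)^2$ for all $x$. Thus $\tau'\ge1-\delta$. The mean of $\tau'$ is $1$, so $f\le2\pi^2$. By Markov's inequality, $|\tau'-1|\le\eta\delta$ on a set $X$ with $|X|\ge\pi(1-1/\eta)$.

Put $\delta'=(1+2/\eta)\delta$ and define $\varepsilon$ by $(1-\delta')^{-2}=1+\varepsilon$. If $(\theta',\theta'')\subset Z$, then

$$
F(y)\le(1-\delta')y\qquad\text{for }\ \theta'/(1-\delta')\le y<\theta''.
$$

Indeed, $f(\theta)\le y^2$ forces $\theta<\theta''$, and then either $\theta\le\theta'$ or $\theta\in Z$.

Suppose that $\theta''-\theta'\ge c_1\eta\delta$ with $c_1$ large, and let $y$ be the midpoint. The last estimate applies to $y\tau'(x)$ for every $x\in X$. Hence

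$$
\frac1\pi\int_0^\pi\bigl[y\tau'-F(y\tau')\bigr]dx\ge(1-1/\eta)(1-\delta)\,\delta'y>\delta y,
$$

which contradicts (3.1). So every component of $Z$ has length at most $c\eta\varepsilon$.

Finally, $M^4f'''$ is a trigonometric polynomial of degree at most $4\eta$. If it vanishes identically, then $f$ is constant and $Z$ is connected. Otherwise Rolle's theorem shows that $f-(1+\varepsilon)\theta^2$ has at most $8\eta+3$ zeros in $[0,\pi]$. In both cases $Z$ has at most $c\eta$ components. ∎

For real $z$ we use the potential of the arcsine distribution,

$$
\gamma(z):=\frac1\pi\int_0^1\log\Bigl|1-\frac zs\Bigr|\frac{ds}{\sqrt{s(1-s)}}=
\begin{cases}0,&0\le z\le1,\\ 2\log\bigl(\sqrt{|z|}+\sqrt{|z-1|}\bigr),&\text{otherwise.}\end{cases}
$$

It is nonnegative. It satisfies $\gamma(z)\ge\log(4|z|)$ for $z<0$, and $\gamma(z)\le\log(1+4z)$ for $z\ge0$.

**Lemma 3.2.** *For every generator of order $\eta$ and every $\varepsilon>0$,*

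$$
\int_0^\infty\gamma(z(\xi))\,\frac{2\pi\,d\xi}{\pi^2-\xi^2}\le\pi^2(\eta+1),\qquad z(\xi):=\frac{2(\xi^2-\pi^2)W(\xi)}{\pi^2\varepsilon}. \tag{3.2}
$$

*Proof.* By the Fejér–Riesz theorem, $M(\xi)=|R(e^{i\xi})|^2$ on $\mathbb R$, where the polynomial $R$ has no zeros in the closed unit disc. For $0<s<1$ put

$$
\Psi_s(\xi)=\Bigl[M(\xi)-\frac{2(\xi^2-\pi^2)\hat\phi(\xi)\hat\phi(-\xi)}{s\pi^2\varepsilon}\Bigr]\frac{e^{i(\eta+1)\xi}}{R(e^{i\xi})^2}.
$$

This function is holomorphic on the closed upper half-plane. It is bounded there, because $\phi$ and $\phi'$ are integrable and supported in $[-\frac{\eta+1}2,\frac{\eta+1}2]$. On $\mathbb R$ we have $|\Psi_s|=|1-z/s|$.

The bracket is positive on $[-\pi,\pi]$, and $R(e^{i\xi})$ has winding number zero. So the argument of $\Psi_s$ increases by exactly $2\pi(\eta+1)$ along $[-\pi,\pi]$. Since $z$ is even, Lemma A.1 gives

$$
\int_0^\infty\log\Bigl|1-\frac{z(\xi)}s\Bigr|\,\frac{2\pi\,d\xi}{\pi^2-\xi^2}\le\pi^2(\eta+1).
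$$

Now average over $s$ with the arcsine distribution. Fubini's theorem applies, because the arcsine mean of $\bigl|\log|1-z/s|\bigr|$ is at most $c\sqrt{|z|}$, while $z(\xi)$ is smooth, bounded and zero at $\pi$. ∎

*Proof of the lower bound in Theorem 3.1.* We may assume $\mathcal E<\eta^{-2}$. Choose $\varepsilon_0\in(\mathcal E,\eta^{-2})$, take $\varepsilon$ and $Z$ from Lemma 3.1, and put $\Lambda=\log(32/\varepsilon)$. Since $t^{-1}\log(1+ct/\varepsilon)$ decreases in $t$,

$$
\int_Z\log\Bigl(1+\frac{ct}\varepsilon\Bigr)\frac{d\theta}t\le\int_0^{|Z|}\log\Bigl(1+\frac{ct}\varepsilon\Bigr)\frac{dt}t\le c\log^2\eta. \tag{3.3}
$$

We split the integral in (3.2) into three parts.

*The range $0<\xi<\pi$.* Write $\xi=\theta$. Then $4|z|=e^{\Lambda-v}(1+e^{-v})^{-2}W(\theta)$. If $\theta\notin Z$, (2.1) gives $1-W(\theta)\le\pi\varepsilon/(4t)\le8e^{v-\Lambda}$. Therefore

$$
\gamma(z)\ge\Lambda-v-2e^{-v}-16e^{v-\Lambda}\qquad(\theta\notin Z,\ v\le\Lambda-3).
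$$

By (3.3), the integral of $(\Lambda-v)_+\,dv$ over $Z$ is at most $c\log^2\eta$. So this range contributes at least $\Lambda^2/2-c\log^2\eta$.

*The range $\pi<\xi<2\pi$.* Write $\xi=\pi+t=-\theta_{-1}$. If $\theta\notin Z$, (2.1) gives $4\pi tW(\xi)\le\varepsilon\theta^2$. Hence

$$
0\le z\le\frac{(2\pi+t)(\pi-t)^2}{2\pi^3}\le1,
$$

and $\gamma(z)=0$. If $\theta\in Z$, then $z\le ct/\varepsilon$ because $W\le1$. By (3.3), this range contributes at least $-c\log^2\eta$.

*The range $\xi>2\pi$.* Write $\xi=|\theta_\nu|$ with $\theta\in[0,\pi]$. By (2.1), $z\le2(f(\theta)-\theta^2)/(\pi^2\varepsilon)$. This is at most $2$ if $\theta\notin Z$, and at most $4/\varepsilon$ in any case. The contribution is at least $-c-c|Z|\log(c/\varepsilon)\ge-c\log\eta$.

Altogether $\Lambda^2\le2\pi^2\eta+c\log^2\eta$. It follows that

$$
\varepsilon\ge32\,e^{-\pi\sqrt{2\eta}}\bigl(1-c\,\eta^{-1/2}\log^2\eta\bigr).
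$$

Since $\varepsilon\le(1+c/\eta)\varepsilon_0$, the bound follows on letting $\varepsilon_0\downarrow\mathcal E$. ∎

### 3.2 A periodic Green potential

To approach equality in (3.2), we make $z$ oscillate between $0$ and about $1$ just beyond $\pi$. The construction rests on the following kernel.

Let $\Omega=\mathbb C\setminus\{\xi\in\mathbb R:|\xi|\ge\pi\}$. The function $\zeta(\xi)=\log\frac{\pi+\xi}{\pi-\xi}$ maps $\Omega$ conformally onto the strip $|\operatorname{Im}\zeta|<\pi$. If $\zeta(\theta)=v$ and $\zeta(\xi)=a+i\beta$, the Green function of $\Omega$ is therefore

$$
G(\theta,\xi)=\operatorname{artanh}\frac{\cos(\beta/2)}{\cosh((v-a)/2)}. \tag{3.4}
$$

For $a>0$ define

$$
y(a)=\frac{2\pi}{\sqrt{e^{2a}-1}},\qquad\xi_l=(2l+1)\pi+iy(a),\qquad K(v,a)=\sum_{l\in\mathbb Z}G(\theta,\xi_l).
$$

We also put $g(x)=\operatorname{artanh}\bigl(1/(\sqrt2\cosh(x/2))\bigr)$. Then $\int_{\mathbb R}g=\pi^2/2$. Indeed, the integral of (3.4) over $v\in\mathbb R$ vanishes at $\beta=\pi$, and its derivative in $\beta\in(0,\pi)$ equals $-\pi$.

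**Lemma 3.3.** *For $v\ge0$ and $a>0$:*

1. $K(v,a)\le c\,(e^{-|v-a|/2}+e^{-a})$;
2. $K(v,a)\ge g(v-a)-ce^{-v/2}$, *and* $K(v,a)\ge c\,e^{-|v-a|/2}$ *if* $a\ge1$;
3. $|\partial_aK(v,a)|\le(1+1/a)K(v,a)$;
4. $\int_0^\infty K(v,a)\,da=\pi^2/2$.

*Proof.* Put $\beta_l=\operatorname{Im}\zeta(\xi_l)\in(\pi/2,\pi)$. The number $\pi-\beta_l$ is the angle under which $[-\pi,\pi]$ is seen from $\xi_l$, so $\sum_l(\pi-\beta_l)=\pi$. A computation gives

$$
\zeta(\xi_0)=a+i\beta_0,\qquad\zeta(\xi_{-1})=-a+i\beta_0,\qquad\beta_0=\pi/2+\arcsin e^{-a}.
$$

The angles with $l\ne0,-1$ thus add up to $2\arcsin e^{-a}$, and (1) follows from (3.4). For (2), keep only the term $l=0$ and use $a+|v-a|/2\ge v/2$.

The function $G(\theta,\cdot)$ is positive and harmonic in the upper half-plane. Harnack's inequality gives $|\partial_yK|\le K/y$. Since $|d\log y/da|=(1-e^{-2a})^{-1}\le1+1/a$, we obtain (3).

For (4), let $\xi^\circ$ be the translate of $\xi$ by a multiple of $2\pi$ with $|\operatorname{Re}\xi^\circ|\le\pi$. Put

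$$
U(\xi)=\pi-|\operatorname{Im}\zeta(\xi)|+|\operatorname{Im}\zeta(\xi^\circ)|.
$$

This function is continuous, bounded and nonnegative in $\Omega$, and it equals $\pi$ for $|\operatorname{Re}\xi|<\pi$. It is harmonic off the vertical half-lines $(2l+1)\pi\pm iy$, $y>0$. At $\pi+iy$, the horizontal derivative of $\operatorname{Im}\zeta$ is

$$
\frac1y-\frac y{y^2+4\pi^2}=\Bigl|\frac{da}{dy}\Bigr|,
$$

and at $-\pi+iy$ it has the opposite value. So $U$ is superharmonic, and $-\nabla^2U$ is the measure $2\,da$ on each half-line.

Moreover, $U$ tends to zero at all boundary points of $\Omega$ outside a countable set. Its greatest harmonic minorant is therefore zero. The Riesz decomposition theorem gives $\pi=U(\theta)=\frac1{2\pi}\cdot2\cdot2\int_0^\infty K(v,a)\,da$. ∎

**Lemma 3.4.** *For large $\Lambda$ there are nodes $a_1,\dots,a_m\in(0,\Lambda]$, repetitions allowed, with $m\le\Lambda^2/(2\pi^2)+c\sqrt\Lambda$, such that $S(v):=\sum_jK(v,a_j)$ satisfies*

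$$
4\sinh^2S(v)\ge(1-c\Lambda^{-1/2})\,e^{\Lambda-v}\qquad(v\ge0). \tag{3.5}
$$

*Proof.* Write $u=\Lambda-v$. The *main nodes* are $a_j=\Lambda-\pi\sqrt{2j}$ for $1\le j\le J$, where $J$ is the last index with $a_J\ge1/\Lambda$. Then $J\le\Lambda^2/(2\pi^2)$ and $a_J\le c/\Lambda$. Let $S_0$ be their contribution to $S$.

Suppose first that $6\log\Lambda\le v\le\Lambda$, and put $H(s)=g(u-\pi\sqrt{2s})$. The functions $g,g',g''$ are $O(e^{-|x|/2})$. Substituting $x=\pi\sqrt{2s}$, we get

$$
\int_0^\infty H\,ds=\frac1{\pi^2}\int_0^\infty g(u-x)\,x\,dx\ge\frac u2,\qquad
\int_{1/2}^\infty|H''|\,ds\le c\int_\pi^\infty e^{-|u-x|/2}\frac{dx}x\le\frac c{1+u}.
$$

Also $\int_0^{1/2}H\le ce^{-u/2}$. The midpoint rule then gives $\sum_{j\ge1}H(j)\ge u/2-c/(1+u)$. The terms with $j>J$ add up to at most $c\Lambda e^{-v/2}$. By Lemma 3.3(2), replacing $H(j)$ by $K(v,a_j)$ for $j\le J$ loses at most $cJe^{-v/2}\le c/\Lambda$. Hence

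$$
S_0(v)\ge\frac u2-\frac c{1+u}\qquad(6\log\Lambda\le v\le\Lambda). \tag{3.6}
$$

Suppose next that $v\le6\log\Lambda$. By Lemma 3.3, the variation of $K(v,\cdot)$ on $[1/\Lambda,\infty)$ is at most $c\log\Lambda$. By the same lemma, its integral over $[a_J,8\log\Lambda]$ is at least $\pi^2/2-c/\Lambda$. Comparing the sum with the integral, we obtain

$$
S_0(v)\ge\frac1{\pi^2}\int_{a_J}^\Lambda K(v,a)(\Lambda-a)\,da-c\log\Lambda\ge\frac\Lambda2-c\log\Lambda. \tag{3.7}
$$

Now add two groups of nodes, with $c_1$ a large constant:

- each of $1,2,\dots,\lceil6\log\Lambda\rceil$, repeated $\lceil c_1\log\Lambda\rceil$ times;
- each of $\Lambda,\Lambda-1,\dots,\Lambda-\lceil\sqrt\Lambda\rceil$, repeated $\lceil c_1\rceil$ times.

These are $O(\sqrt\Lambda)$ nodes. By (3.6), (3.7) and Lemma 3.3(2),

$$
S\ge\begin{cases}u/2-c\Lambda^{-1/2},&\sqrt\Lambda\le u\le\Lambda,\\ u/2+1,&0\le u\le\sqrt\Lambda,\\ e^{u/2},&u\le0.\end{cases}
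$$

In each case (3.5) follows. ∎

### 3.3 An asymptotically optimal generator

*Proof of the upper bound in Theorem 3.1.* We use the variable $\kappa$ with $\kappa^2=\pi^2-\xi^2$. For a node $a$, let $\kappa_l=\sqrt{\pi^2-\xi_l^2}$ with $\operatorname{Re}\kappa_l>0$. These numbers are not real, and $\kappa_{-1-l}=\bar\kappa_l$. Set

$$
A_a(\kappa)=\prod_{l\ge0}\Bigl(1+\frac\kappa{\kappa_l}\Bigr)\Bigl(1+\frac\kappa{\bar\kappa_l}\Bigr).
$$

We have $|\kappa_l|\ge2\pi l$, and $b:=\sup_l\operatorname{Re}\kappa_l$ is finite. The $l$-th factor differs from $1$ by at most $(|\kappa|+b)^2/|\kappa_l|^2$. Comparison with the product for $\sinh$ shows that $A_a$ is entire, of exponential type at most $1/2$. Hadamard's theorem in the variable $\kappa^2$ gives

$$
A_a(\kappa)A_a(-\kappa)=\frac{\cos\xi+\cosh y(a)}{\cosh y(a)-1}.
$$

With the nodes of Lemma 3.4, put $A=\prod_jA_{a_j}$. Then $M_0(\xi):=A(\kappa)A(-\kappa)$ is positive and $2\pi$-periodic on $\mathbb R$. Define

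$$
\Phi(\xi)=\frac{A(\kappa)-A(-\kappa)}{2\kappa},\qquad\hat\phi(\xi)=\Phi(\xi)\operatorname{sinc}^d(\xi/2),\qquad d=\lceil\log\Lambda\rceil. \tag{3.8}
$$

Being even in $\kappa$, the function $\Phi$ is an even entire function of $\xi$. It is real on $\mathbb R$ and has type at most $m/2$.

For real $\xi$ with $|\xi|>\pi$, the number $\kappa$ is imaginary and $|A(\pm\kappa)|^2=M_0(\xi)$. Hence

$$
\Phi(\xi)^2\le\frac{M_0(\xi)}{\xi^2-\pi^2}\qquad(|\xi|>\pi). \tag{3.9}
$$

The map $\xi\mapsto\kappa$ is two-to-one from $\Omega$ onto the right half-plane. So for $\xi=\theta\in[0,\pi)$,

$$
\log\Bigl|\frac{\kappa_l+\kappa}{\kappa_l-\kappa}\Bigr|=G(\theta,\xi_l)+G(\theta,-\xi_l)=G(\theta,\xi_l)+G(\theta,\xi_{-1-l}).
$$

It follows that $A(\kappa)/A(-\kappa)=e^{2S(v)}$, and therefore

$$
\Phi(\theta)^2=\frac{M_0(\theta)\sinh^2S(v)}{\pi^2-\theta^2}\qquad(0\le\theta<\pi). \tag{3.10}
$$

By (3.9) and the Paley–Wiener theorem, $\phi$ is an even real $H^1$ function supported in $[-\frac{m+d}2,\frac{m+d}2]$. By (3.10) and $\Phi(\pi)=A'(0)>0$, the function $\hat\phi$ has no zero in $[-\pi,\pi]$. So $\phi$ is a generator of order $\eta$ whenever $\eta+1\ge m+d$.

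In (2.1) we have $W(\theta_\nu)\le\hat\phi(\theta_\nu)^2/\hat\phi(\theta)^2$, and the periodic factors cancel in this quotient. Thus

$$
\frac{f(\theta)}{\theta^2}-1\le\frac{\pi^2-\theta^2}{\sinh^2S(v)}\ \sum_{\nu\ne0}\frac{\theta_\nu^2-\theta^2}{\theta_\nu^2-\pi^2}\,\frac{\theta^{2d-2}}{\theta_\nu^{2d}}.
$$

By (3.5), the first factor is at most $(1+c\Lambda^{-1/2})\,4(\pi+\theta)^2e^{-\Lambda}$, and $4(\pi+\theta)^2\le16\pi^2$. The term $\nu=-1$ of the sum is at most $\frac{4\pi}{2\pi+t}\,\pi^{-2}\le2/\pi^2$. In the other terms $|\theta_\nu|\ge\max(2\pi,3\theta)$, so together they are at most $c\,9^{-d}$. Therefore

$$
\frac{f(\theta)}{\theta^2}-1\le(32+c\Lambda^{-1/2})\,e^{-\Lambda}. \tag{3.11}
$$

The factor $\theta^{2d-2}$ also shows that $f(\theta)\sim\theta^2$ as $\theta\to0$.

Choose $\Lambda=\pi\sqrt{2\eta}-c_2\eta^{-1/4}$ with $c_2$ large. Then $m+d\le\eta+1$, and Lemma 2.2 completes the proof. ∎

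## 4 Arbitrary meshes and mesh-dependent order

A general sequence of local spaces need not have a symbol. We work instead with the $L^2$-orthogonal projector $P$ onto the discrete space. We compare it, in the Hilbert–Schmidt norm, with the projector $\Pi$ onto the span of $\sin x,\dots,\sin nx$.

### 4.1 Eigenvalue errors and off-diagonal ranks

**Lemma 4.1.** *Let $V\subset H_0^1(0,\pi)$ have dimension $n$, let $\varepsilon>0$, and suppose that $\mu_k(V)\le k^2+\varepsilon n^2$ for $1\le k\le n$. Then*

$$
\|P-\Pi\|_{\rm HS}^2\le2\varepsilon n\bigl(2+\log(1+1/\varepsilon)\bigr).
$$

*Proof.* Put $\lambda_*=n^2+n+2\varepsilon n^2$, and let $\Pi'$ project onto the functions $\sin kx$ with $k^2<\lambda_*$. Then $\Pi'-\Pi$ is a projector of rank at most $2\varepsilon n$.

Consider the form $b(u)=\lambda_*\|u\|^2-\|u'\|^2$. Its eigenvalues on $V$ are

$$
\lambda_*-\mu_k(V)\ge n(n-k+1+\varepsilon n)>0 .
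$$

Also $b(u)\le b(\Pi'u)$, so $\Pi'$ is injective on $V$. Let $\Gamma$ be the Gram matrix of the images under $\Pi'$ of an orthonormal basis of $V$. Taking determinants in $b(u)\le b(\Pi'u)$ gives

$$
\prod_k(\lambda_*-\mu_k(V))\le\det\Gamma\,\prod_k(\lambda_*-\mu_k(\Pi'V))\le\det\Gamma\,\prod_k(\lambda_*-k^2).
$$

Consequently,

$$
\operatorname{tr}P(I-\Pi')=\operatorname{tr}(I-\Gamma)\le-\log\det\Gamma\le\sum_k\frac{\mu_k(V)-k^2}{\lambda_*-\mu_k(V)}\le\varepsilon n\log(1+1/\varepsilon).
$$

To finish, use $\operatorname{tr}P(\Pi'-\Pi)\le2\varepsilon n$ and $\|P-\Pi\|_{\rm HS}^2=2\operatorname{tr}P(I-\Pi)$. ∎

For $L\ge2$ define

$$
\mathcal B(n,L):=\frac{\ell\,(2L-\ell)}{2\pi^2},\qquad\ell:=\min(L,\log n).
$$

**Proposition 4.2.** *If $V$ is $\eta$-local and $\|P-\Pi\|_{\rm HS}^2\le ne^{-L}$ with $L\ge2$, then $\eta\ge\mathcal B(n,L)-cL\log L$.*

*Proof.* We may assume that $L$ is large and $\ell\ge25\log L$, since otherwise the claim is trivial.

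*Step 1: a rank bound.* Fix a point of $(0,\pi)$. Let $V_-$ and $V_+$ be spanned by the basis functions whose intervals lie to its left and to its right. These two spaces are orthogonal, and their sum has an orthogonal complement $V_0$ in $V$ of dimension at most $\eta+1$. If $u_-$ and $u_+$ are supported on the two sides of the point, only the projector onto $V_0$ contributes to $\langle Pu_-,u_+\rangle$. Every matrix of such inner products therefore has rank at most $\eta+1$.

*Step 2: sampling.* Let $\delta=\pi/(2n+1)$ and $x_j=j\delta$. We use only the indices with $x_j\in[\pi/4,3\pi/4]$. With $T=\lceil L\rceil$, define

$$
\hat\psi(\xi)=1-\bigl(1-\operatorname{sinc}^2(\delta\xi/2)\bigr)^T,\qquad\psi_j=\psi(\cdot-x_j).
$$

The function $\psi$ is even and supported in $[-T\delta,T\delta]$, and $|1-\hat\psi(\xi)|\le e^{-L}$ for $|\xi|\le n$. From $0\le\hat\psi\le\min(1,T\operatorname{sinc}^2(\delta\xi/2))$ we get $\|\psi\|^2\le T/\delta$. At most $2T+1$ supports overlap, so $\delta\sum_j|\langle u,\psi_j\rangle|^2\le3T^2\|u\|^2$ for all $u\in L^2$.

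Let $C_{jk}=\delta\,\Pi(x_j,x_k)$, where $\Pi(x,y)$ is the kernel of $\Pi$, and let $E_{jk}=\delta\langle(P-\Pi)\psi_k,\psi_j\rangle$. The preceding bounds give

$$
\delta\langle P\psi_k,\psi_j\rangle=C_{jk}+E_{jk}+E'_{jk},\qquad\sum_{j,k}|E_{jk}|^2\le cL^4ne^{-L},\qquad|E'_{jk}|\le2e^{-L}. \tag{4.1}
$$

By the Christoffel–Darboux formula, for $j\ne k$,

$$
C_{jk}=\frac2\pi\,\frac{b_jb'_k-b'_jb_k}{r_j-r_k},\qquad r_j=-\frac{\cos x_j}\delta,\quad b_j=\sin\frac{j\pi}2\cos\frac{x_j}2,\quad b'_j=\cos\frac{j\pi}2\sin\frac{x_j}2. \tag{4.2}
$$

Here $1/2\le r_{j+1}-r_j\le1$. For odd $j$ we have $b'_j=0$ and $|b_j|\ge1/3$. For even $j$ we have $b_j=0$ and $|b'_j|\ge1/3$.

*Step 3: a random submatrix.* Put $L'=L-20\log L$, $u_i=2\pi\sqrt i$ and $s_i=e^{L'-u_i}$. Let $i$ range over the positive integers with $L-\ell\le u_i\le L-24\log L$, and let $m$ be their number. Then

$$
L^4\le s_i\le nL^{-20},\qquad\mathcal B(n,L)-cL\log L\le2m\le L^2 .
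$$

Choose $j_0$ uniformly among the indices with $x_{j_0}\in[\pi/3,2\pi/3]$. Then, for each $i$ and each parity, choose independently and uniformly a row index $j$ and a column index $k$ of that parity such that

$$
r_j-r_{j_0},\ \ r_{j_0}-r_k\ \in\ [s_i,(1+L^{-3})s_i].
$$

Each index has at least $L^{-3}s_i/4$ possible values, and its distance from $j_0$ lies between $s_i$ and $4s_i$. Since $s_i>T$, Step 1 applies at $x_{j_0}$ to the resulting $2m\times2m$ submatrix of (4.1). It remains to make this submatrix invertible.

Consider a row with label $i$ and a column with label $i'$. A given pair $(j,k)$ can be selected for them for at most $4\min(s_i,s_{i'})$ values of $j_0$. The probability that it is selected is therefore at most $cL^6/(n\sqrt{s_is_{i'}})$.

Multiply each selected row and column with label $i$ by $s_i^{1/4}$, and mark the resulting submatrices by a tilde. By (4.1), the expected squared Frobenius norm of $\tilde E$ is at most $cL^{14}e^{-L}$. Also $\|\tilde E'\|\le2L^2e^{-L/2}$, because $s_i\le e^L$. So for some choice of the indices,

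$$
\|\tilde E+\tilde E'\|\le cL^7e^{-L/2}.
$$

By (4.2), $\tilde C$ couples odd rows only with even columns, and even rows only with odd columns. Up to diagonal factors with bounded inverses, its two blocks have the form treated in Lemma A.2. Hence

$$
\|\tilde C^{-1}\|\le cL^2e^{L'/2}=cL^{-8}e^{L/2}.
$$

For large $L$ the matrix $\tilde C+\tilde E+\tilde E'$ is thus invertible, and Step 1 gives $2m\le\eta+1$. ∎

**Theorem 4.1.** *For all sufficiently large $\eta$,*

$$
\eta^{-c}\,e^{-\pi\sqrt{2\eta}}\le\mathcal E_{\rm loc}(\eta)\le(32+c\,\eta^{-1/4})\,e^{-\pi\sqrt{2\eta}}.
$$

*Proof.* The upper bound follows from Theorem 3.1. Suppose that a scheme of $\eta$-local spaces has $\mathcal E<\varepsilon=e^{-L}$ with $L$ large. By (1.4), for large $n$ we have $\mu_k(V_n)\le k^2+2\varepsilon n^2$ for all $k\le n$. Lemma 4.1 then gives the hypothesis of Proposition 4.2, with $L-\log L-c$ in place of $L$. Taking $n\ge e^L$, we get $\eta\ge L^2/(2\pi^2)-cL\log L$. Hence $L\le\pi\sqrt{2\eta}+c\log\eta$. ∎

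### 4.2 Application to the Euler–Cauchy operator

The model operator of [1] is $-(\alpha x^2u')'$ on $(1,e^{\sqrt\alpha})$. Its normal form has the constant potential $Q=\alpha/(4\pi^2)$. For constant potentials our estimates are uniform in $n$.

**Theorem 4.2.** *Let $Q\ge0$ be constant. Let $\eta(n,\varepsilon)$ be the least $\eta$ for which some $n$-dimensional $\eta$-local space has $\mathcal E_n\le\varepsilon$. For all $n\ge2$ and $L\ge2$,*

$$
\bigl|\eta(n,e^{-L})-\mathcal B(n,L)\bigr|\le cL\log L,
$$

*where $c$ depends only on $Q$. In particular, (1.3) holds.*

*Proof.* Here $\lambda_k=k^2+Q$ and $\lambda_k^{(n)}=\mu_k(V_n)+Q$. If $\mathcal E_n\le e^{-L}$, then $\mu_k(V_n)\le k^2+(1+Q)e^{-L}n^2$. The lower bound follows from Lemma 4.1 and Proposition 4.2, since a change of $O(\log L)$ in $L$ changes $\mathcal B(n,L)$ by $O(L\log L)$.

For the upper bound, take $\Lambda=L+c_1$ with $c_1$ large. By Lemma 2.2, we need (3.11) only at $\theta=h,\dots,nh$, where $v\le\log(2n+1)$. From the nodes of Lemma 3.4, delete those larger than

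$$
a_*:=\log(2n+1)+6\log\Lambda .
$$

By Lemma 3.3(1), this lowers $S(v)$ by at most $c/\Lambda$ at the points in question. If any node is deleted, then $\Lambda-v\ge6\log\Lambda$ at these points, so $S(v)\ge1$. Thus (3.5) remains true there with a larger $c$, and so does (3.11).

The generator (3.8) built on the remaining nodes therefore gives $\mathcal E_n\le e^{-L}$. Its order is at most

$$
\frac{\Lambda^2-(\Lambda-a_*)_+^2}{2\pi^2}+c\sqrt\Lambda\le\mathcal B(n,L)+cL\log L .
$$

Finally, (1.3) is the case $L=s\log n$. ∎

## 5 Conclusions

For conforming Galerkin discretizations of regular Dirichlet Sturm–Liouville problems, the Liouville grid proposed in [1] is asymptotically optimal among mapped grids, provided that the shape function is also chosen optimally. On this grid, replacing the B-spline by (3.8) keeps the bandwidth and lowers the error from at least $c/\eta$ to $(32+o(1))e^{-\pi\sqrt{2\eta}}$. No choice of mesh or local basis improves the constant $\pi\sqrt2$ in the exponent.

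The prefactor for arbitrary local spaces remains open, since Theorem 4.1 leaves a power of $\eta$ undetermined. Our results also concern exact arithmetic only. The weight $M_0$ varies over many orders of magnitude, so the mass matrices of (3.8) are badly conditioned. Imposing a bound on the condition number would give a different extremal problem.

## Appendix A. Auxiliary results

The first lemma is a form of Bode's gain–phase relation [11].

**Lemma A.1.** *Let $\Psi$ be holomorphic and bounded on the closed upper half-plane, with no zeros in $[-\pi,\pi]$ and with $|\Psi(\pm\pi)|=1$. Then the increment of $\arg\Psi$ along $[-\pi,\pi]$ is at least*

$$
2\int_{\mathbb R}\frac{\log|\Psi(\xi)|}{\pi^2-\xi^2}\,d\xi .
$$

*Proof.* Write $\Psi=\Psi_{\rm in}\Psi_{\rm out}$ with an inner and an outer factor [17, Ch. II]. Since $\log|\Psi|$ is real-analytic near $[-\pi,\pi]$, both factors extend holomorphically across this interval. The inner factor has modulus $1$ on the interval and at most $1$ above it. By the Cauchy–Riemann equations, its argument is nondecreasing there.

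The argument of the outer factor is the conjugate function of $\log|\Psi|$. Its increment is

$$
\frac1\pi\int_{\mathbb R}\Bigl(\frac1{\pi-\xi}+\frac1{\pi+\xi}\Bigr)\log|\Psi(\xi)|\,d\xi .
$$

The integral converges absolutely because $\log|\Psi(\pm\pi)|=0$. ∎

**Lemma A.2.** *Let $L$ be large and $L'\in\mathbb R$. Put $u_i=2\pi\sqrt i$ and $s_i=e^{L'-u_i}$, where $i$ ranges over a set of positive integers with $u_i\le L$. If $\sigma_i,\sigma'_i\in[s_i,(1+L^{-3})s_i]$, then the matrix with entries $(s_is_k)^{1/4}/(\sigma_i+\sigma'_k)$ has an inverse of norm at most $cL^2e^{L'/2}$.*

*Proof.* The $u_i$ are at least $1/L$ apart, so $|s_i-s_j|\ge\max(s_i,s_j)/(2L)$ for $i\ne j$. By Cauchy's formula, the matrix $[1/(\sigma_i+\sigma'_k)]$ is invertible, and the entries of its inverse have modulus

$$
\frac1{\sigma_i+\sigma'_k}\cdot\frac{\prod_j(\sigma_i+\sigma'_j)}{\prod_{j\ne i}|\sigma_i-\sigma_j|}\cdot\frac{\prod_j(\sigma_j+\sigma'_k)}{\prod_{j\ne k}|\sigma'_k-\sigma'_j|}. \tag{A.1}
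$$

Replacing every $\sigma_j$ and $\sigma'_j$ by $s_j$ multiplies each of the $O(L^2)$ factors by $1+O(L^{-2})$. It therefore changes (A.1) by a bounded factor.

The function $g_0(x)=\log\coth|x/2|$ decreases in $|x|$ and has integral $\pi^2/2$. Hence

$$
\log\prod_{j\ne i}\frac{s_i+s_j}{|s_i-s_j|}=\sum_{j\ne i}g_0(u_i-u_j)\le\int_0^\infty g_0(u_i-2\pi\sqrt s)\,ds\le\frac{u_i}4+c .
$$

So (A.1) is at most

$$
c\,\frac{s_is_k}{s_i+s_k}\,e^{(u_i+u_k)/4}\le c\,e^{L'/2}(s_is_k)^{1/4}.
$$

The inverse of the scaled matrix thus has entries bounded by $ce^{L'/2}$, and it has at most $L^2$ rows. ∎
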